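# Distribution-free concentration bounds for linear Monge mapping estimation and domain adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a linear Monge mapping from two unpaired samples of size $n$ in $\mathbb R^d$. Flamary, Lounici and Ferrari proved a rate $n^{-1/2}$ for sub-Gaussian distributions with well-conditioned covariances. We show that, when the Monge mapping is linear, this rate holds for the quantiles of the error with no assumption on the distributions. For the mean error, one moment of order $p>2$ suffices, although covariances cannot in general be estimated at this rate when $p<4$. The estimator tolerates adversarial outliers, and conditioning enters only through $L=\min\{d,\log(e\kappa)\}$, where $\kappa$ is the condition number of the mapping. For $p>2$, the bound is minimax optimal when $\kappa$ is bounded, and optimal within a factor $\sqrt L$ in general. We deduce a generalization bound for domain adaptation.

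## 1 Introduction

The Monge problem asks for the cheapest mapping that sends one distribution onto another. For the quadratic cost, gradients of convex functions are optimal (Brenier, 1991). The simplest examples are affine maps with a symmetric positive definite (SPD) linear part, called linear Monge mappings.

**Linear mappings in statistical learning.** A linear Monge mapping between distributions with means $m_j$ and invertible covariances $\Sigma_j$ is given by
$$T(x)=m_2+A(x-m_1),\qquad A=\Sigma_1^{-1/2}\big(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}\big)^{1/2}\Sigma_1^{-1/2}.\tag{1}$$
Flamary, Lounici and Ferrari (2019, Theorem 1) analyzed the estimator $T^{\rm plug}$ that inserts empirical moments in (1). They assume sub-Gaussian distributions whose covariance eigenvalues lie between two positive constants. The effective ranks in their bound are then of order $d$. For sample sizes $n_1,n_2$ with $n=n_1\wedge n_2\ge C(d+t)$, the bound reads
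$$d(T,T^{\rm plug}):=\mathbb E_{X\sim\mu_1}\|T(X)-T^{\rm plug}(X)\|\le C\sqrt d\,\sqrt{\frac{d+t}{n}}\tag{2}$$
with probability at least $1-e^{-t}-1/n_1$.

This is the result presented for the Gaussian case in the survey of Balakrishnan, Manole and Wasserman (2025). Divol, Niles-Weed and Pooladian (2022, Proposition 2) obtain the parametric rate, up to logarithms, under a Poincaré inequality and bounded marginal densities. Del Moral, Jasra and Zhao (2026) treat a regularized estimator for Gaussian data. The stability bounds of Balakrishnan and Manole (2025) need only second moments, but they reduce the problem to estimation in Wasserstein distance, which has nonparametric rates for general distributions.

**Heavy tails and outliers.** One can insert robust covariance estimators in (1) (Abdalla and Zhivotovskiy, 2022; Oliveira and Rico, 2024). Their guarantees require the fourth and second moments of all one-dimensional marginals to be comparable. Nietert and Goldfeld (2025) study corrupted samples for general transport problems, under a different error criterion. To our knowledge, no earlier bound gives a uniform parametric rate in (2) with fewer than four moments.

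**Optimal Transport for Domain Adaptation (OTDA).** Courty et al. (2017) model a change of domain by a Monge mapping of the features. Flamary et al. derive their generalization bound from (2) by assuming that this mapping is linear. We show that the same assumption makes their distributional conditions unnecessary.

**Contributions.**

- We bound the quantiles of the error for an arbitrary source distribution and corrupted samples (Theorem 1).
- We recover (2), with no logarithmic loss, from one moment of order $p>2$. The dependence on the condition number is logarithmic (Theorem 2).
- We prove lower bounds, which show in particular that a dependence on the condition number is unavoidable (Theorem 3).

**Organization of the paper.** Section 2 states the estimation results and Section 3 applies them to OTDA. Section 4 concludes, and Section 5 contains the proofs.

**Definitions and notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\kappa(A)$ for the condition number, and $\wedge,\vee$ for minimum and maximum. For $Y\sim\mu$, let $\sigma_p(\mu)=(\mathbb E\|Y-\mathbb EY\|^p)^{1/p}$. Unless stated otherwise, $c,C$ are positive absolute constants and $C_p$ depends only on $p$. Their values may change from line to line.

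## 2 Distribution-free Monge mapping estimation and concentration

**Linear Monge mapping between arbitrary distributions.** Let $\mathcal A$ be the set of affine maps of $\mathbb R^d$ with SPD linear part. Let $\mu_1$ be any Borel probability measure, and suppose that
$$\mu_2=T_\#\mu_1\quad\text{for some }T\in\mathcal A\text{ with linear part }A.\tag{3}$$
Set
$$L=d\wedge\log\big(e\,\kappa(A)\big).$$
Independent samples of sizes $n_1,n_2$ are drawn from $\mu_1,\mu_2$. An adversary, who sees both and may randomize, replaces at most a fraction $\eta$ of each. Let $\hat\mu_1,\hat\mu_2$ be the resulting empirical measures.

**The estimator.** Fix $t>0$ and put $n=n_1\wedge n_2$ and $\delta=(d+t)/n$. The relative accuracy available for events of probability $q\in(0,1]$ is the decreasing function
$$\varepsilon(q)=\sqrt{\frac{d\log(e/q)+t}{nq}}+\frac\eta q .$$
For a class of sets $\mathcal F$, define the pseudometric
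$$D_{\mathcal F}(\mu,\nu)=\sup_{F\in\mathcal F}\ \sup_{0<q\le1}\frac{|\mu(F)\wedge q-\nu(F)\wedge q|}{q\,\varepsilon(q)}.$$
Let $\mathcal C$ consist of the sets $\{x:|\ell(x)|>1\}$ with $\ell$ real and affine, and write $D=D_{\mathcal C}$. Applying one invertible affine map to both arguments leaves $D$ unchanged. We take
$$\hat T\in\operatorname*{argmin}_{S\in\mathcal A}D(S_\#\hat\mu_1,\hat\mu_2).\tag{4}$$
The criterion takes finitely many values, on semialgebraic sets, so a measurable minimizer exists.

Let $C_0\ge1$ be the absolute constant of Lemma 1 below, and define $\alpha$ by $\varepsilon(\alpha)=1/(80C_0)$. In all upper bounds we assume $n\ge C(d+t)$ and $\eta\le c$, so that $\alpha\le1/8$.

**Estimation bounds for the Monge mapping.** In the first result, $Y\sim\mu_2$ and $\gamma\sim\mathcal N(0,1)$ are independent.

**Theorem 1.** *Assume (3). With probability at least $1-e^{-t}$, the following holds for all $q\in[\alpha,1]$, $a\in\mathbb R^d$ and $r>0$ such that $\mathbb P(|\gamma|\,\|Y-a\|>r)\le q$:*
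$$\mu_1\Big\{x:\ \|\hat T(x)-T(x)\|>C\big(1\wedge L\varepsilon(q)\big)\,r\Big\}\le Cq .$$

If some ball of radius $R$ has $\mu_2$-mass at least $1-q/2$, one may take $r=R\sqrt{2\log(4/q)}$. The theorem therefore covers Cauchy, discrete and degenerate distributions.

To control the mean error we truncate the predictions, as in distribution-free regression (Mourtada, Vaškevičius and Zhivotovskiy, 2021). Let $\hat B$ be a smallest closed ball with $\hat\mu_2(\hat B)\ge1-\alpha$, let $\Pi$ be the projection onto it, and set $\tilde T=\Pi\circ\hat T$. This estimator does not use $p$, $\sigma_p$ or $\kappa(A)$.

**Theorem 2.** *Assume (3). With probability at least $1-e^{-t}$, for every $p>1$ with $\sigma_p(\mu_2)<\infty$,*
$$d(T,\tilde T)\le C_p\,\sigma_p(\mu_2)\Big[1\wedge\Big(\rho_p+(L\eta)^{1-1/p}\Big)\Big],\tag{5}$$
*where*
$$\rho_p=\begin{cases}L\sqrt\delta,&p>2,\\ L\sqrt\delta\,\log^{3/2}(e/\delta),&p=2,\\ \big(L^2\delta\log(e/\delta)\big)^{1-1/p},&1<p<2.\end{cases}$$

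**Theorem 3.** *Let $p>1$, $\kappa\ge2$, $t\ge3$, $n_1\ge n_2=n$ and $L=d\wedge\log(e\kappa)$. For every estimator $\bar T$, affine or not, there are an adversary and an instance of (3), with $\kappa(A)\le\kappa$ and $\sigma_p(\mu_2)\le1$, such that with probability greater than $e^{-t}$,*
$$d(T,\bar T)\ge c\left[1\wedge\left(\Big(\frac{Ld+L^2t}{n}\Big)^{\frac12\wedge(1-\frac1p)}+(L\eta)^{1-1/p}\right)\right].$$

Bound (2) also holds without (3), although (1) need not then be a transport map. One estimator can cover both situations. Let $\eta=0$. If the minimum in (4) exceeds $2C_0$, set $T^\dagger=T^{\rm plug}$. Otherwise define $T^\dagger$ like $\tilde T$, with the radius of $\hat B$ multiplied by $\log(1/\alpha)$.

**Proposition 1.** *Under (3), $T^\dagger$ satisfies Theorem 2 for all $p\ge2$. Under the assumptions of (2), without (3) and with $T$ defined by (1), it satisfies (2) with probability at least $1-2e^{-t}-1/n_1$. In this second claim, all constants may depend on the sub-Gaussian and eigenvalue bounds.*

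### Comments

- **Statistical performance.** Evaluating $A\Sigma_1A=\Sigma_2$ on eigenvectors of $A$ gives $\kappa(A)^2\le\kappa(\Sigma_1)\kappa(\Sigma_2)$. Under the assumptions of (2) we thus have $L=O(1)$ and $\sigma_3(\mu_2)=O(\sqrt d)$, and (5) with $\eta=0$ gives (2).

- **Optimality.** Let $p>2$. For bounded $\kappa\ge 2$, Theorems 2 and 3 identify the minimax rate as
$$\sigma_p(\mu_2)\Big(\sqrt{(d+t)/n}+\eta^{1-1/p}\Big).$$
For arbitrary $\kappa$, the terms $L\sqrt{t/n}$ and $(L\eta)^{1-1/p}$ are sharp. The remaining term lies between $\sqrt{Ld/n}$ and $L\sqrt{d/n}$.

- **Why moments are avoided.** Let $d=1$ and $2\le p<4$. Let $\mu$ be symmetric, with mass $1-1/n$ on $\{\pm1\}$ and mass $1/n$ on $\{\pm n^{1/p}\}$. Take $\mu_1=\mu_2=\mu$ and $n_1=n_2$. With probability bounded below, only the target sample contains a large point, and $T^{\rm plug}$ has error of order $n^{2/p-1}\gg n^{-1/2}$. Moreover, $n$ observations cannot reliably distinguish $\mu$ from the Rademacher law. So without (3), no estimator of (1) has rate $n^{-1/2}$ under $p<4$ moments.

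- **Method.** The map $W=\hat T\circ T^{-1}$ almost preserves $\mu_2$, hence so do many of its iterates. A typical orbit therefore spends most of a long time interval in a ball. Since the linear part of $W$ has positive eigenvalues, such an orbit must move slowly. This is a quantitative recurrence argument, and its last step is a weak-type Bernstein inequality (Proposition 2). The closest earlier inequalities we know are the sup-norm bound of Borwein and Erdélyi (1996) for exponential sums and the weak-type bounds of Babenko (1992) for trigonometric polynomials. The minimum distance principle follows Donoho and Liu (1988).

- **Computational complexity.** The results are statistical. We do not know how to solve (4) in time polynomial in $d$.

## 3 Generalization bound for domain adaptation

Suppose that the target joint distribution is the image of the source joint distribution under $(x,y)\mapsto(T(x),y)$, with $T\in\mathcal A$. Let $R_s,R_t$ be the source and target risks for a nonnegative loss that is $M_\ell$-Lipschitz in the prediction. Let $R_s^*,R_t^*$ be the Bayes risks, assumed finite. Let $\tilde U$ be the estimator $\tilde T$ computed with the two samples exchanged.

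**Corollary 1.** *Let $p>1$ and $\sigma_p(\mu_1)<\infty$. With probability at least $1-e^{-t}$, every $M_f$-Lipschitz predictor $f$ satisfies*
$$R_t(f\circ\tilde U)-R_t^*\le R_s(f)-R_s^*+C_pM_\ell M_f\,\sigma_p(\mu_1)\big(\rho_p+(L\eta)^{1-1/p}\big).$$

*Proof.* Since $T$ is bijective, $R_t^*=R_s^*$ and $R_t(f\circ T^{-1})=R_s(f)$. Replacing $T^{-1}$ by $\tilde U$ costs at most $M_\ell M_f\,\mathbb E_{Y\sim\mu_2}\|\tilde U(Y)-T^{-1}(Y)\|$. Apply Theorem 2 to $T^{-1}\in\mathcal A$, noting that $\kappa(A^{-1})=\kappa(A)$. ∎

This Lipschitz argument follows Flamary et al. The bound is uniform in $f$, so it applies to their kernel predictor trained on the source data.

## 4 Conclusion

A linear Monge mapping can be estimated at the parametric rate in situations where the covariances in its closed form cannot. Three questions remain open: the factor $\sqrt L$ in the dimension term, the logarithms for $p\le2$, and the existence of an efficient algorithm.

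## 5 Proofs

### 5.1 Proof of Theorem 1

#### 5.1.1 Bounding $D(\hat\mu_j,\mu_j)$

Let $\mathcal F$ consist of $\mathcal C$ and the complements of closed balls. Its VC dimension is at most $Cd$.

**Lemma 1.** *For arbitrary $\mu_1,\mu_2$, with probability at least $1-e^{-t}$, we have $D_{\mathcal F}(\hat\mu_j,\mu_j)\le C_0$ for $j=1,2$.*

*Proof.* We use the theorem of Li, Long and Srinivasan (2001), in the form of Har-Peled and Sharir (2011). Let $u,\epsilon,\beta\in(0,1/2]$ and consider a class of VC dimension $V$. With probability at least $1-\beta$, the empirical measure $\bar\mu$ of at least $C(V\log(1/u)+\log(1/\beta))/(\epsilon^2u)$ independent draws from $\mu$ satisfies
$$|\bar\mu(F)-\mu(F)|\le\epsilon\,(\mu(F)\vee u)\quad\text{for all $F$ in the class}.$$
Apply this to both uncorrupted samples with $u_i=2^{-i}$, $\beta_i=2^{-i-1}e^{-t}$ and $\epsilon_i=C\sqrt{(d\log(e/u_i)+t)/(nu_i)}$, for every $i\ge1$ such that $\epsilon_i\le1/2$. On the resulting event, for $q\in(u_i,2u_i]$,
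$$|\bar\mu(F)\wedge q-\mu(F)\wedge q|\le2q\epsilon_i\le Cq\varepsilon(q).$$
The first inequality is trivial if $\epsilon_i>1/2$. Otherwise it is immediate when $\mu(F)\le2q$, and both truncated values equal $q$ when $\mu(F)>2q$. Corruption adds at most $\eta\le q\varepsilon(q)$. ∎

#### 5.1.2 A weak-type Bernstein inequality on a grid

**Lemma 2.** *Let $P$ be an $\mathbb R^d$-valued trigonometric polynomial of degree at most $m$, with $m\geq1$, and let $\theta_k=2\pi k/N$ for $k\in\mathbb Z/N\mathbb Z$. If $\|P(\theta_k)\|>1$ for at most $b$ indices, then $\|P(\theta_{k+1})-P(\theta_k)\|>Cm/N$ for at most $2b$ indices.*

*Proof.* Put $\Gamma=54e^3$ and take $C=8\pi\Gamma$. At most $2b$ increments exceed $2$, so we may assume $N>4\pi\Gamma m$. We may also assume $b<N$.

Identify $\theta$ with $e^{i\theta}$, and let $E$ be the closure of $\{\|P\|<2\}$. It is the whole circle or a nonempty finite union of nondegenerate arcs. Let $\nu$ be its equilibrium measure, with density $\omega$. We use two known facts.

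1. The potential $U(z)=\int\log|z-\zeta|\,d\nu(\zeta)$ is continuous on $\mathbb C$ and constant on $E$.
2. A real trigonometric polynomial $g$ of degree at most $m$ satisfies $|g'|\le2\pi m\,\omega\max_E|g|$ in the interior of $E$ (Lukashov, 2004; Totik, 2015).

Applied to all projections of $P$, the second fact gives $\|P'\|\le4\pi m\omega$ in the interior of $E$.

Call the arc $I_k=[\theta_k,\theta_{k+1}]$ *heavy* if $\nu(I_k)\ge\Gamma/N$, and let $h$ be the number of heavy arcs. If $I_k$ is not heavy, then
$$\int_{I_k\cap E}\|P'\|\le4\pi\Gamma m/N<1.$$
If also $\|P(\theta_k)\|\le1$, then $\|P\|$ cannot reach $2$ on $I_k$. Hence $I_k\subset E$, and the increment over $I_k$ is at most $4\pi\Gamma m/N$. It therefore suffices to prove $h\le b$. We have also shown that
$$|E^c|\le2\pi(b+h)/N.\tag{6}$$

On the unit disc, let
$$\Phi(z)=\int\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta)=1-4z\,\partial_zU(z).$$
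Then $\operatorname{Re}\Phi>0$, $\Phi(0)=1$ and $\operatorname{Im}\Phi=2\partial_\theta U$. By the first fact and Schwarz reflection, $\Phi$ extends analytically across the interior of $E$ and is real there. Its zeros there are isolated. Thus $\arg\Phi$, which is bounded by $\pi/2$ in absolute value, has radial limit $0$ almost everywhere on $E$. Since $\log\Phi(0)=0$, Parseval's identity gives, for $\varrho<1$,
$$\int_0^{2\pi}\log^2|\Phi(\varrho e^{i\theta})|\,d\theta=\int_0^{2\pi}\big(\arg\Phi(\varrho e^{i\theta})\big)^2d\theta\le\frac{\pi^2}4|E^c|.\tag{7}$$
For the inequality, we used that these integrals increase with $\varrho$ and let $\varrho\to1$.

Take $\varrho=1-1/N$. When $\zeta$ and $e^{i\theta}$ lie in the same arc $I_k$, the Poisson kernel satisfies
$$\frac{1-\varrho^2}{|\zeta-\varrho e^{i\theta}|^2}\ge\frac N{(1+2\pi)^2}\ge\frac N{54}.$$
So $\operatorname{Re}\Phi(\varrho e^{i\theta})\ge e^3$ on heavy arcs. By (6) and (7), $9h\le\frac{\pi^2}4(b+h)$, which gives $h\le b$. ∎

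#### 5.1.3 Bounding the increments of an orbit

**Proposition 2.** *Let $W$ be affine with linear part $A'A^{-1}$, where $A,A'$ are SPD, and let $L=d\wedge\log(e\kappa(A))$. For every orbit $y_k=W^k(y_0)$, $k\in\mathbb Z$, every integer $K\ge1$, and all $a\in\mathbb R^d$ and $r>0$,*
$$\#\Big\{0\le k<K:\|y_{k+1}-y_k\|>C\Big(1\wedge\frac LK\Big)r\Big\}\le2\,\#\big\{|k|\le10K:\|y_k-a\|>r\big\}.$$

*Proof.* Translate and rescale so that $a=0$ and $r=1$. Call $k$ *good* if $\|y_k\|\le1$, and let $b$ be the number of indices $|k|\le10K$ that are not good. The claim is trivial if $b\ge K/2$. It also holds if $K<2L$, since at most $2b$ increments exceed $2$. Assume that $b<K/2$ and $K\ge2L$. Then at least $K$ integers $J\in[8K,10K]$ have both $J$ and $-J$ good.

The matrix $A'A^{-1}$ is conjugate, through $A^{1/2}$, to the SPD matrix $A^{-1/2}A'A^{-1/2}$. It thus has a spectral decomposition $\sum_\lambda e^\lambda P_\lambda$ with real $\lambda$, and for every complex function $\phi$,
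$$\Big\|\sum_\lambda\phi(\lambda)P_\lambda\Big\|\le\sqrt{\kappa(A)}\,\max_\lambda|\phi(\lambda)|.\tag{8}$$
Quotients at $\lambda=0$ will be understood as limits. The entire function
$$y(z)=y_0+\sum_\lambda\frac{e^{\lambda z}-1}{e^\lambda-1}P_\lambda(y_1-y_0)$$
satisfies $y(k)=y_k$ for $k\in\mathbb Z$. We first show that, for an integer $m$ with $10\le m\le CL$,
$$\|y(z)\|\le e^m\quad\text{for }|z|\le8K.\tag{9}$$

**The case $L=\log(e\kappa(A))$.** Take $J\ge8K$ with $\pm J$ good. Then
$$y(z)-y_{-J}=\sum_\lambda\frac{e^{\lambda z}-e^{-\lambda J}}{e^{\lambda J}-e^{-\lambda J}}\,P_\lambda(y_J-y_{-J}).$$
For $|z|\le J$, the numerator has modulus at most $2(e^{|\lambda|J}-1)$, so each quotient has modulus at most $2$. By (8), $\|y(z)\|\le1+4\sqrt{\kappa(A)}$, which gives (9).

**The case $L=d$.** We compare exponential sums with polynomials through Descartes' rule of signs, in the spirit of Borwein and Erdélyi (1996).

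If $h\ne0$ is entire with real Taylor coefficients and $s_0>0$, the coefficients of $(s_0-s)h(s)$ have at least one more sign change than those of $h$. To see this, rescale to $s_0=1$. The new coefficients are the successive differences of the sequence $0,h_0,h_1,\dots$, which tends to $0$. Any $w+1$ terms of this sequence with alternating signs thus yield $w+2$ differences with alternating signs.

Fix a real unit vector $v$ and write $v^\top y(z)=f_0(z^2)+zf_1(z^2)$. For $\iota\in\{0,1\}$, the function $f_\iota$ belongs to the real space $V_\iota$ spanned by $1$ and the series
$$\sum_{i\ge1}\frac{\beta^is^i}{(2i+\iota)!},$$
where $\beta$ ranges over the distinct nonzero values of $\lambda^2$. This space has dimension $Q\le d+1\le K$. By Rolle's theorem, a nonzero real exponential sum has fewer real zeros than terms. Hence the coefficients of any element of $V_\iota$ change sign at most $Q-1$ times.

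Choose $J_1<\dots<J_Q$ in $[8K,10K]$, with all $\pm J_j$ good and with gaps at least $\lfloor K/Q\rfloor\ge K/(2Q)$. Put $s_j=J_j^2$. By counting dimensions, $V_\iota$ contains a nonzero function
$$F_j(s)=h^{(j)}(s)\prod_{i\ne j}(s_i-s),\qquad h^{(j)}\text{ entire}.$$
By the rule above, the coefficients of $h^{(j)}$ have no sign change. So $h^{(j)}(s_j)\ne0$, and $|h^{(j)}(s)|\le|h^{(j)}(s_j)|$ for $|s|\le s_j$. Normalizing $F_j(s_j)=1$ gives a Lagrange basis of $V_\iota$. For $|z|\le8K$, we have $|z^2-s_i|\le164K^2$ and $|s_i-s_j|\ge8K^2|i-j|/Q$. Therefore
$$\sum_j|F_j(z^2)|\le\sum_j\prod_{i\ne j}\frac{|z^2-s_i|}{|s_j-s_i|}\le\sum_j\frac{(21Q)^{Q-1}}{(j-1)!\,(Q-j)!}\le(42e)^Q .$$
Since $|f_0(s_j)|\le1$ and $|f_1(s_j)|\le1/J_j$, we get $|v^\top y(z)|\le2(42e)^{d+1}$. This bounds the real and imaginary parts of $y(z)$ and proves (9).

**Periodization.** We use an Ehrenpreis cutoff. Let $\chi$ be the indicator of $[-2K,2K]$ convolved $m+1$ times with the uniform density on $[-\frac K{m+1},\frac K{m+1}]$. Then $\chi$ is of class $C^m$, takes values in $[0,1]$, equals $1$ on $[-K,K]$ and vanishes outside $[-3K,3K]$. Its derivatives satisfy $|\chi^{(j)}|\le((m+1)/K)^j$ for $j\le m$.

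By (9) and Cauchy's estimate, $\|y^{(j)}\|\le e^m(m/K)^j$ on $[-3K,3K]$ for $j\le m$. Extend $F=\chi y$ from $[-4K,4K]$ with period $8K$. Leibniz's rule gives $\|F^{(m)}\|\le(3em/K)^m$, so the Fourier coefficients of $F$ satisfy $\|c_l\|\le(11m/|l|)^m$. As $m\ge10$,
$$\sum_{|l|>44m}|l|\,\|c_l\|\le\frac{2(44m)^2}{(m-2)4^m}\le1 .$$
The Fourier sum $P$ of degree $44m$ thus satisfies $\|F-P\|\le1$ and $\|F'-P'\|\le1/K$ everywhere. In particular, $\|P(k)\|\le2$ at every good integer of $[-4K,4K)$.

Apply Lemma 2 to $P/2$, rescaled to period $2\pi$, with $N=8K$. All but $2b$ of the unit increments of $P$, and hence of $F$, are at most $CL/K$. Since $F(k)=y_k$ for $0\le k\le K$, the proposition follows. ∎

#### 5.1.4 End of the proof

Work on the event of Lemma 1 and condition on the data. By (3) and affine invariance, $D(T_\#\hat\mu_1,\hat\mu_2)\le2C_0$. The minimum in (4) is thus at most $2C_0$, and the triangle inequality gives
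$$D(\hat T_\#\mu_1,\mu_2)\le4C_0.\tag{10}$$
Let $W=\hat T\circ T^{-1}$ and $Y_k=W^k(Y)$ with $Y\sim\mu_2$. By (10) and affine invariance, the laws of $Y_k$ and $Y_l$ are at distance at most $4C_0|k-l|$ for $D$.

Fix $q\ge\alpha$ and set $K=\lfloor1/(80C_0\varepsilon(q))\rfloor\ge1$. For $F\in\mathcal C$ and $|k-l|\le10K$, we claim that
$$\mathbb P(Y_k\in F)\le q':=2\,\mathbb P(Y_l\in F)+q.$$
This is trivial if $q'>1$. Otherwise $\varepsilon(q')\le\varepsilon(q)$ gives $\mathbb P(Y_k\in F)\wedge q'\le\mathbb P(Y_l\in F)+q'/2<q'$, which proves the claim.

Let $G:\mathbb R^d\to\mathbb R^d$ be affine and $s>0$. Apply the claim to $F=\{y:|g^\top G(y)|>s\}$ and average over $g\sim\mathcal N(0,I_d)$:
$$\mathbb P\big(|\gamma|\,\|G(Y_k)\|>s\big)\le2\,\mathbb P\big(|\gamma|\,\|G(Y_l)\|>s\big)+q.\tag{11}$$
Now take $s=C(1\wedge L/K)r$, with the constant of Proposition 2. We use, in this order, (11) with $G=W-\mathrm{Id}$, Proposition 2 with radius $r/|\gamma|$, and (11) with $G(y)=y-a$:
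$$\begin{aligned}\mathbb P\big(|\gamma|\,\|Y_1-Y_0\|>s\big)&\le q+\frac2K\sum_{k=0}^{K-1}\mathbb P\big(|\gamma|\,\|Y_{k+1}-Y_k\|>s\big)\\&\le q+\frac4K\sum_{|k|\le10K}\mathbb P\big(|\gamma|\,\|Y_k-a\|>r\big)\\&\le q+84\cdot3q .\end{aligned}$$
To conclude, note that $\mathbb P(|\gamma|\ge1)>1/4$, that $1/K\le160C_0\varepsilon(q)$, and that $Y_1-Y_0$ has the law of $\hat T(X)-T(X)$ with $X\sim\mu_1$. ∎

### 5.2 Proof of Theorem 2

Work on the same event, and write $\sigma=\sigma_p(\mu_2)$ and $Y=T(X)$. Let $\hat R$ be the radius of $\hat B$.

**The truncation.** Lemma 1 at level $2\alpha$ gives $\mu_2(\hat B^c)\le2\alpha$. At level $\alpha$, it shows that every ball of $\mu_2$-mass at least $1-\alpha/2$ has $\hat\mu_2$-mass at least $1-\alpha$. By Markov's inequality, $\hat R\le\sigma(2/\alpha)^{1/p}$. The ball of center $m_2$ and radius $2\sigma$ has mass at least $1/2$, so it meets $\hat B$. Hölder's inequality then gives
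$$\mathbb E\operatorname{dist}(Y,\hat B)\le\mathbb E\big[(\|Y-m_2\|+2\sigma)\mathbf 1_{Y\notin\hat B}\big]\le3\sigma(2\alpha)^{1-1/p}.$$
Put $Z=\|\hat T(X)-T(X)\|$. Since $\Pi$ is 1-Lipschitz with values in $\hat B$,
$$\|\tilde T(X)-T(X)\|\le(Z\wedge2\hat R)+\operatorname{dist}(Y,\hat B).$$
This settles the case $\sigma=0$, so assume $\sigma>0$.

**Integrating the quantiles.** Let $\psi(q)=(1\wedge L\varepsilon(q))\,q^{-1/p}$. Apply Theorem 1 with $a=m_2$ and $r=(\mathbb E|\gamma|^p)^{1/p}\sigma q^{-1/p}$. This gives $\mathbb P(Z>C_p\sigma\psi(q))\le Cq$ for $q\in[\alpha,1]$. Integrating the quantile function of $Z$,
$$\mathbb E[Z\wedge2\hat R]\le C\alpha\hat R+C_p\sigma\int_\alpha^1\psi .$$
Since $\varepsilon\ge1/(80C_0)$ on $(0,\alpha]$, we have $\alpha^{1-1/p}\le C\int_0^\alpha\psi$. Altogether, $d(T,\tilde T)\le C_p\sigma\int_0^1\psi$.

This integral is at most $p/(p-1)$. It is also at most
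$$\int_0^1\Big(1\wedge L\sqrt{\tfrac{\delta\log(e/q)}q}\Big)q^{-1/p}\,dq+\int_0^1\Big(1\wedge\frac{L\eta}q\Big)q^{-1/p}\,dq .$$
The second term is at most $C_p(L\eta)^{1-1/p}$. For $p>2$, the first is at most $C_pL\sqrt\delta$, because $q^{-1/2-1/p}\sqrt{\log(e/q)}$ is integrable.

For $p\le2$, put $q_0=L^2\delta\log(e/\delta)\ge\delta$. The first integrand is at most $(1\wedge\sqrt{q_0/q})\,q^{-1/p}$. Its integral is at most $C\sqrt{q_0}\log(e/\delta)$ if $p=2$, and at most $C_pq_0^{1-1/p}$ if $p<2$. ∎

### 5.3 Proof of Theorem 3

**A rapidly oscillating orbit.** For odd $m$, let $\tau_m$ be the Chebyshev polynomial of degree $m$. It has no constant term. Let $V$ be the $m\times m$ identity matrix with its last row replaced by the coefficients of $x,\dots,x^m$ in $\tau_m$. These coefficients are at most $3^m$ in modulus, and the last one is $2^{m-1}$. Hence $\kappa(VV^\top)\le e^{Cm}$, and $V=1$ when $m=1$. Fix the largest odd $m\le d$ with $2\kappa(VV^\top)\le\kappa$. Then $m\ge cL$.

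Let $v(s)=(e^{-s},\dots,e^{-ms})^\top$. The curve
$$y(s)=Vv(s)=\big(e^{-s},\dots,e^{-(m-1)s},\tau_m(e^{-s})\big)^\top$$
has norm at most $2$ for $s\ge1$. For $0\le h\le1/(4m)$, set $A_h=V\operatorname{diag}(e^{-h},\dots,e^{-mh})V^\top$. Then
$$\tfrac12VV^\top\preceq A_h\preceq VV^\top,\qquad A_hV^{-\top}v(s)=y(s+h).$$

Let $S$ have density $f(s)=2\sin^2(\pi s)\mathbf 1_{[1,2]}(s)$. We have $\|(\sqrt f)'\|_2=\pi$ and $\|f'\|_1=4$. So the laws of $S$ and $S+h$ have squared Hellinger distance $\int(\sqrt{f(\cdot-h)}-\sqrt f)^2\le\pi^2h^2$ and total variation distance at most $2h$. On the other hand,
$$\mathbb E\|y(S+h)-y(S)\|\ge cmh.\tag{12}$$
To see this, let $\phi(s)=\arcsin e^{-s}$, so that $c\le-\phi'\le1$ on $[1,3]$ and $\tau_m(e^{-s})=\pm\sin(m\phi(s))$. Put $\bar\phi(s)=(\phi(s)+\phi(s+h))/2$. The last coordinate in (12) has modulus
$$2\,|\cos(m\bar\phi(S))|\,\sin\frac{m(\phi(S)-\phi(S+h))}2\ge cmh\,|\cos(m\bar\phi(S))|.$$
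We have $f\ge1$ on $[5/4,7/4]$, and $m\bar\phi$ maps this interval onto one of length at least $c$, with derivative of order $m$. The average of $|\cos|$ over any such interval is bounded below, which proves (12).

**The hypotheses.** Fix $u,w\in(0,1]$ and an integer $1\le J\le d/m$, and set $h=u/(4m)$. Choose $J$ disjoint blocks of $m$ coordinates. Under $\mu_1$, let $X=0$ with probability $1-w$. Otherwise, let $X$ equal $\frac14w^{-1/p}V^{-\top}v(S)$ on a uniformly chosen block and vanish elsewhere.

For $\xi\in\{0,1\}^J$, let $T_\xi$ act as $A_{h\xi_j}$ on block $j$, and as multiplication by $\|V\|^2$ on the unused coordinates. Its condition number is at most $\kappa$. Also $\mathbb E\|T_\xi(X)\|^p\le2^{-p}$, so $\sigma_p(\mu_2)\le1$. The law of the source sample does not depend on $\xi$.

Given $\bar T$, let $\bar\xi_j$ indicate which of the two candidate maps is closer to $\bar T$ in $L^1$ of the $j$-th component of $\mu_1$. By (12) and the triangle inequality,
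$$d(T_\xi,\bar T)\ge c\,u\,w^{1-1/p}\ \frac{\#\{j:\bar\xi_j\ne\xi_j\}}J.\tag{13}$$
Changing one coordinate of $\xi$ changes $\mu_2$ by a squared Hellinger distance $H^2\le u^2w/(m^2J)\le1$. We now use the standard arguments of Assouad and Le Cam (Tsybakov, 2009, Chapter 2).

**Dimension term.** Take $J=\lfloor d/m\rfloor$ and $u^2w\le md/(8n)$. Neighboring sample laws are at total variation distance at most $\sqrt{nH^2}\le1/2$. Under the uniform prior on $\xi$, each $\bar\xi_j$ is therefore wrong with probability at least $1/4$. So for some $\xi$, the fraction in (13) is at least $1/8$ with probability at least $1/8>e^{-t}$.

**Confidence term.** Take $J=1$ and $u^2w\le m^2t/(4n)$. The two error probabilities sum to at least
$$\tfrac12(1-H^2/2)^{2n}\ge\tfrac12e^{-2nH^2}\ge\tfrac12e^{-t/2}.$$
Since $t\ge3$, one of them exceeds $e^{-t}$.

**Corruption term.** If $\eta>0$, take $J=u=1$ and $w=1\wedge m\eta$. The two target laws are at total variation distance at most $\eta/2$. Couple the two samples optimally, point by point. By Markov's inequality, they differ in at most $\eta n$ places with probability at least $1/2$. Under $\xi=0$, the adversary substitutes the coupled sample whenever this happens. The observed laws are then within total variation $1/2$, so one error probability is at least $1/4$.

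In the first two cases, the constraint has the form $u^2w\le\zeta$, and we may replace $\zeta$ by $\zeta\wedge1$. One of the choices $(u,w)=(\sqrt\zeta,1)$ and $(u,w)=(1,\zeta)$ gives $uw^{1-1/p}=\zeta^{\frac12\wedge(1-\frac1p)}$. Taking the largest of the three bounds in (13), and using $m\ge cL$, proves the theorem. ∎

### 5.4 Proof of Proposition 1

Work on the event of Lemma 1 and put $\Lambda=\log(1/\alpha)$. Since $\eta=0$, we have $\delta\le\alpha\le C\delta\log(e/\delta)$.

Under (3), the minimum in (4) is at most $2C_0$. The proof of Theorem 2 applies, with the additional term $C\Lambda\alpha\hat R\le C_p\sigma_p(\mu_2)\Lambda\alpha^{1-1/p}$. For $p\ge2$, we have $\Lambda\alpha^{1-1/p}\le C_p(1\wedge\rho_p)$. This proves the first claim.

For the second claim, (2) covers the case $T^\dagger=T^{\rm plug}$. In the other case, (10) holds by the triangle inequality. We may take $\delta$ small.

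**Bounding $d(T,\hat T)$.** Let $Y\sim\mu_2$ and $Y'=\hat T(X)$. For any real affine $\ell$, the sub-Gaussian norms of $\ell(Y)$ and $\ell(Y')$ are at most $C$ times their $L^2$ norms. Scale $\ell$ so that the larger $L^2$ norm is $1$. Then $\mathbb P(|\ell(Y)|>x)$ and $\mathbb P(|\ell(Y')|>x)$ are both at most $q_x=1\wedge2e^{-cx^2}$. By (10), they differ by at most $C\sqrt{\delta q_x\log(e/q_x)}$. Integrating against $2x\,dx$, and using that $\delta$ is small, gives
$$|\mathbb E\ell(Y')^2-\mathbb E\ell(Y)^2|\le C\sqrt\delta\;\mathbb E\ell(Y)^2 .$$
Take $\ell(y)=v^\top(y-m_2)+u$, with $\|v\|=1$ and $u\in\{0,\pm1\}$. It follows that the mean $m'$ and covariance $\Sigma'$ of $Y'$ satisfy $\|m'-m_2\|+\|\Sigma'-\Sigma_2\|\le C\sqrt\delta$.

Since $\hat T\in\mathcal A$, it is given by (1) with $m',\Sigma'$ in place of $m_2,\Sigma_2$. For SPD matrices, $\|P^{1/2}-Q^{1/2}\|\le\|P-Q\|/\lambda_{\min}(Q)^{1/2}$ (Schmitt, 1992). The linear parts of $\hat T$ and $T$ therefore differ by at most $C\sqrt\delta$, and $d(T,\hat T)\le C\sqrt{d\delta}$.

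**Bounding the truncation error.** The projection adds at most the mean distance from $T(X)$ to the dilated ball. Let $Y''$ be an independent copy of $Y$. Since $\mu_2(\hat B^c)\le2\alpha$, the Cauchy–Schwarz inequality gives
$$2\operatorname{tr}\Sigma_2=\mathbb E\|Y-Y''\|^2\le4\hat R^2+Cd\sqrt\alpha,$$
so $\hat R\ge c\sqrt d$. As in Section 5.2, $\hat B$ meets the ball of center $m_2$ and radius $C\sqrt d$. For small $\delta$, the dilated ball thus contains the ball of center $m_2$ and radius $c\Lambda\sqrt d$. Finally, $\|T(X)-m_2\|$ has sub-Gaussian norm at most $C\sqrt d$. The added error is therefore at most
$$C\sqrt d\,e^{-c\Lambda^2}\le C\sqrt d\,\alpha\le C\sqrt{d\delta}.\qquad∎$$
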